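# A Short Proof of the Sharp Stopping-Time Bound for $\beta$-EB-TCI in Bernoulli Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Top-two rules search for the best arm of a bandit by randomizing between a leader and a challenger. Nguyen and Dam (2026) proved that the Bernoulli rule $\beta$-EB-TCI stops within $T^\star_\beta(\mu)\log(1/\delta)$ rounds, up to lower-order terms and a multiple of its stabilization time. Their whole-run bounds in expectation require an exploration hypothesis, distinct means, or forced exploration. We give a short, elementary proof of a stronger result. A deterministic argument bounds the stopping time in terms of random-walk fluctuations and the number of rounds with a wrong leader. One comparison of penalized indices then shows that this number has finite mean. Consequently, the expected stopping time is at most $T^\star_\beta(\mu)\log(1/\delta)+O(\sqrt{\log(e/\delta)})$ on every instance with a unique best arm, with or without forced exploration and under any tie-breaking rule. This includes the case of tied suboptimal means, which was left open.

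## 1 Introduction

In fixed-confidence best-arm identification, a learner samples $K$ unknown reward distributions sequentially. It stops at a time $\tau_\delta$ and names the arm it believes to have the largest mean, with error probability at most $\delta$. As $\delta\to0$, any such procedure needs about $T^\star(\mu)\log(1/\delta)$ samples on average, where $T^\star(\mu)$ is the characteristic time of the instance [3].

Top-two algorithms [13] pull a leader with probability $\beta$ and a challenger otherwise. Their benchmark is $T^\star_\beta(\mu)$, the characteristic time when the best arm must receive a fraction $\beta$ of the samples. In the $\beta$-EB-TCI rule of Jourdan et al. [7], the leader is the empirical best arm. The challenger minimizes a generalized likelihood-ratio (GLR) statistic plus the logarithm of its pull count.

Nguyen and Dam [11] analyzed this rule for Bernoulli rewards at every fixed confidence level. Their main theorem bounds $\tau_\delta$ with the exact leading coefficient, given a time after which the leader is correct and its sampling fraction is near $\beta$. They deduce that, for $\delta\le1/2$,
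$$
\mathbb E[\tau_\delta]\le T^\star_\beta(\mu)\log(1/\delta)+O\Big(\sqrt{\log(1/\delta)\log\log(e/\delta)}\Big),\tag{1.1}
$$
provided that a sufficient-exploration condition holds or a forced-exploration guard is added. The proof compares a discrete penalized allocation problem with its continuous equalizer and establishes smoothness of the optimal weights. It then follows a potential of count deficits, inverts a nonlinear threshold inequality, and integrates quantile bounds. *How much of this is needed for the exact leading coefficient?*

Two observations suffice. First, when the leader is correct, the definition of $T^\star_\beta(\mu)$ caps the evidence against the challenger. No arm can therefore run far ahead of its optimal share. Since the shares sum to one, no arm can fall far behind. Second, when the leader is wrong, the leader or the challenger has a count below one fixed integrable random variable. Such rounds are therefore few.

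For every Bernoulli instance with a unique best arm and every $\delta\in(0,1)$, we obtain
$$
\mathbb E[\tau_\delta]\le T^\star_\beta(\mu)\log(1/\delta)+O\Big(\sqrt{\log(e/\delta)}\Big).
$$

**Contributions.**

1. **A short proof of the stopping bound.** Theorem 5.2 implies both parts of the main theorem of [11] and removes its $\log\log(e/\delta)$ terms. The proof uses a single optimal allocation and needs none of the steps listed above.
2. **One argument for all whole-run guarantees.** Proposition 6.1 bounds the expected number of wrong-leader rounds. It replaces the separate treatments in [11] of the unguarded rule, sufficient exploration, distinct means, and the guard (Theorem 6.2).
3. **Tied suboptimal means.** The same proposition shows that stabilization and sufficient exploration always occur in finite expected time (Corollary 6.3). This answers a question in [11].

Section 3 fixes the model and Section 4 gives two elementary lemmas. Sections 5 and 6 state the results. The appendices contain complete proofs, whose only external inputs are the inequalities of Pinsker, Hoeffding, and Ville.

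## 2 Related Work

We describe the closest results and the origins of the ideas we use.

**Top-two methods.** The principle that over-sampled arms cease to be challengers comes from the asymptotic analyses of Russo [13], Qin et al. [12], Shang et al. [14], and Jourdan et al. [7]; see also [10]. Proposition 5.1 is a quantitative version of it. Jourdan et al. [7] assume distinct means and ask whether that assumption can be removed. Theorem 6.2 removes it for Bernoulli $\beta$-EB-TCI.

**Non-asymptotic bounds.** The only earlier proof of (1.1) that we know is that of [11]. For a Gaussian rule with an optimistic leader, Jourdan and Degenne [6] count wrong-leader rounds and, following [9], examine the last selection of an over-sampled arm. We use both devices. Their non-asymptotic bound at $\beta=1/2$ has leading coefficient $2T^\star_{1/2}(\mu)$. We avoid this loss by comparing the challenger with its target share at every round in which it is chosen. Charging wrong-leader rounds to an under-sampled leader or challenger appears in [8]. Bandyopadhyay et al. [1] obtain an exact leading coefficient, with a larger remainder, for an anchored top-two rule with forced exploration.

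**The logarithmic penalty and concentration.** The penalty of [7] was inspired by the IMED index of Honda and Takemura [4]. Proposition 6.1 adapts a central idea of their regret analysis: an underestimated best arm may wait exponentially long, but the underestimation is rare enough to pay for the wait. For concentration we use linear boundaries for random walks, as surveyed in [5], and the method-of-types bound [2]. The entropy form of the GLR statistic is standard and also appears in [3, 11].

## 3 Problem Setting and Algorithm

The model and the algorithm are those of [11].

### 3.1 Problem Formulation

There are $K\ge2$ Bernoulli arms with means $\mu\in(0,1)^K$. Arm $1$ is the unique best arm, and $\Delta:=\mu_1-\max_{2\le j\le K}\mu_j>0$. Fix $\rho\in(0,1/2]$ and $\beta\in[\rho,1-\rho]$.

Set $\mu_0:=\beta$, and let $Y_{i,n}\sim\mathrm{Ber}(\mu_i)$, for $0\le i\le K$ and $n\ge1$, be independent. The $n$th pull of arm $i\in[K]$ returns $Y_{i,n}$. The variable $Y_{0,t}$ is the coin of round $t$, whether or not it is used. Write
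$$
\overline Y_{i,n}:=\frac1n\sum_{k=1}^nY_{i,k},\qquad S_{i,n}:=\sum_{k=1}^n(Y_{i,k}-\mu_i),\qquad S_{i,0}:=0 .
$$
After $t$ rounds, arm $i$ has count $N_{t,i}$ and empirical mean $\widehat\mu_{t,i}=\overline Y_{i,N_{t,i}}$. Indices range over $[K]$ unless $0$ is explicitly included.

The letter $C$ denotes a deterministic positive constant that depends only on $(\mu,\rho)$ and may change from line to line. We write $X=O(X')$ for $|X|\le CX'$.

### 3.2 Evidence Statistics

Let $d(p,x):=p\log\frac px+(1-p)\log\frac{1-p}{1-x}$, with $0\log0=0$. The pairwise GLR statistic is
$$
V_t(i,j):=\inf_{x\in(0,1)}\big\{N_{t,i}\,d(\widehat\mu_{t,i},x)+N_{t,j}\,d(\widehat\mu_{t,j},x)\big\}\ge0 .
$$
The one-sided transportation cost of [7, 11] equals $V_t(i,j)$ when $i$ is the empirical leader, which is the only case the algorithm uses. For $j\ne1$ and real $n>0$, $m\ge0$, the population version is
$$
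g_j(n,m):=\inf_{x\in(0,1)}\big\{n\,d(\mu_1,x)+m\,d(\mu_j,x)\big\}.
$$

### 3.3 Characteristic Time

Put $I_j(\omega):=g_j(\beta,\omega)$, so that $g_j(\beta t,\omega t)=tI_j(\omega)$. Call $v=(v_j)_{j\ne1}$ *feasible* if its entries are nonnegative and sum to $1-\beta$. Then
$$
T^\star_\beta(\mu)^{-1}:=\max_{v\text{ feasible}}\ \min_{j\ne1}I_j(v_j).\tag{3.1}
$$
The maximum is attained because each $I_j$ is continuous (Lemma 4.1). We fix any maximizer $(w_j)_{j\ne1}$, set $w_1:=\beta$, and abbreviate $T:=T^\star_\beta(\mu)$.

### 3.4 The $\beta$-EB-TCI Algorithm

The first $K$ rounds pull each arm once. For $t\ge K$, the leader and challenger of round $t+1$ are
$$
B_{t+1}\in\operatorname*{arg\,max}_{i}\ \widehat\mu_{t,i},\qquad
J_{t+1}\in\operatorname*{arg\,min}_{j\ne B_{t+1}}\big\{V_t(B_{t+1},j)+\log N_{t,j}\big\}.
$$
Ties may be broken by any rule based on the past and on auxiliary randomness independent of $(Y_{i,n})$. The algorithm pulls $B_{t+1}$ if $Y_{0,t+1}=1$ and $J_{t+1}$ otherwise.

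If the optional *guard* is enabled and $\min_iN_{t,i}<\sqrt{t/K}$, the round is *guarded*, and a least-sampled arm is pulled instead. **All results below hold with and without the guard.**

With $L:=\log(1/\delta)$, the stopping time is
$$
\tau_\delta:=\inf\Big\{t\ge K:\min_{j\ne B_{t+1}}V_t(B_{t+1},j)>c(t,\delta)\Big\},
$$
where $c(t,\delta):=L+2\log(1+t/2)+2+\log(K-1)$. The recommendation is $B_{\tau_\delta+1}$. The probability of stopping with a wrong recommendation is at most $\delta$ [7, Lemma 2], a fact that our stopping bounds do not use. In the analysis, sampling continues forever.

## 4 Population Costs and Uniform GLR Control

We need one deterministic lemma and one maximal inequality.

**Lemma 4.1 (Elementary bounds on the pairwise cost).** *Let $j\ne1$.*

*(a) For $n,n'>0$ and $m,m'\ge0$,*
$$|g_j(n,m)-g_j(n',m')|\le C\big(|n-n'|+|m-m'|\big).$$

*(b) For $0\le\omega\le\omega'\le1-\beta$,*
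$$I_j(\omega')-I_j(\omega)\ge2\rho^2\Delta^2(\omega'-\omega).$$

*(c) On every sample path and for every $t\ge K$,*
$$|V_t(1,j)-g_j(N_{t,1},N_{t,j})|\le C\big(|S_{1,N_{t,1}}|+|S_{j,N_{t,j}}|\big).$$

Part (c) needs no confidence event and allows empirical means equal to $0$ or $1$ (Appendix B.1). Since $I_j(0)=0$, part (b) applied to the equal split gives $1/T\ge2\rho^3\Delta^2/(K-1)$. Hence $T\le C$, and every $w_j$ is positive.

**Lemma 4.2 (A linear boundary for all the walks).** *For $\varepsilon>0$, let*
$$
Z_\varepsilon:=\varepsilon\max_{0\le i\le K}\ \sup_{n\ge0}\big(|S_{i,n}|-\varepsilon n\big)\ge0 .
$$
*Then $\mathbb P(Z_\varepsilon>\log(K/\eta))\le\eta$ for all $\eta\in(0,1]$, and $\mathbb E[Z_\varepsilon]\le1+\log K$.*

Because this boundary is linear in time, inverting the stopping threshold reduces to solving a linear inequality. The proof is in Appendix B.2.

## 5 Sharp Guarantees in Terms of Wrong-Leader Rounds

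We first control the counts and the evidence along each sample path, and then bound the stopping time. Define the number of wrong-leader rounds and a single error term:
$$
D:=\#\{t\ge K:B_{t+1}\ne1\},\qquad
R_t:=D+\sqrt t+\max_{0\le i\le K}\ \max_{n\le t}|S_{i,n}| .
$$
The term $R_t$ is nondecreasing in $t$ and at least $\max\{1,\log t\}$. Since $\sqrt t\le\varepsilon t+1/\varepsilon$,
$$
R_t\le2\varepsilon t+D+\frac{1+Z_\varepsilon}{\varepsilon}\qquad\text{for all }\varepsilon>0.\tag{5.1}
$$

**Proposition 5.1 (Pathwise control of counts and evidence).** *On every sample path and for every $t\ge K$,*
$$
\max_{i}|N_{t,i}-w_it|\le CR_t
\qquad\text{and}\qquad
\min_{j\ne1}V_t(1,j)\ge\frac tT-CR_t .
$$

The penalty enters this proposition only as an error of size $\log t$ (Appendix C.1).

**Theorem 5.2 (Non-asymptotic stopping bound).** *Let $\delta,\eta\in(0,1)$, $L=\log(1/\delta)$, and $H:=\log(K/\eta)$. With probability at least $1-\eta$,*
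$$
\tau_\delta\le T^\star_\beta(\mu)L+C\big(D+\sqrt{LH}+H\big).
$$
*Moreover,*
$$
\mathbb E[\tau_\delta]\le T^\star_\beta(\mu)L+C\big(\mathbb E[D]+\sqrt{1+L}\big).
$$

Both bounds come from one pathwise inequality, with two choices of $\varepsilon$ (Appendix C.2).

**Recovering the stabilized-regime theorem.** Let $U\subset(0,1)$ be a compact interval with $\beta$ in its interior. A *$U$-stabilization time* is a random time $t_U\ge K$ such that $B_{t+1}=1$ and $N_{t,1}/t\in U$ for all $t\ge t_U$. Theorem 5.2 of [11] makes two assertions about an almost surely finite $t_U$ and $\delta\le1/2$.

- For $\eta\le1/4$ and $H':=H+\log\log(e/\delta)$, with probability at least $1-3\eta$,
$$\tau_\delta\le T^\star_\beta(\mu)L+C_{\mu,U}\big(t_U+\sqrt{LH'}+H'+1\big).$$
- The bound (1.1) holds if $t_U$ has a summable upper-quantile bound. This condition is equivalent to $\mathbb E[t_U]<\infty$ (Appendix A).

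Both follow from our Theorem 5.2, because $D\le t_U$ and $\log\log(e/\delta)\ge\log\log(2e)>0$. Choosing $\rho$ with $U\subset[\rho,1-\rho]$ makes $C$ depend only on $(\mu,U)$, as in [11].

## 6 Counting the Wrong-Leader Rounds

It remains to bound $D$, and here the penalty is essential. Let $\nu:=\mu_1-\Delta/2$, which separates the best mean from the others. Define
$$
M:=\sum_{i=1}^K\sum_{n\ge1}n\,e^{n\,d(\overline Y_{i,n},\,\nu)}\,
\mathbf 1\{\nu\text{ lies between }\overline Y_{i,n}\text{ and }\mu_i\},\tag{6.1}
$$
where "between" includes the endpoints. This variable depends only on the reward sequences.

**Proposition 6.1 (Wrong leaders are rare).** *For every $t\ge K$,*
$$
B_{t+1}\ne1\quad\Longrightarrow\quad\min\{N_{t,B_{t+1}},N_{t,J_{t+1}}\}\le M.\tag{6.2}
$$
*Furthermore,*
$$
\mathbb E[D]\le\frac K\rho\,\mathbb E[M]\le\frac{128K^2}{\rho\Delta^6}.
$$

The proof never compares two suboptimal means, so ties among them play no role (Appendix D.1).

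**Theorem 6.2 (Whole-run bounds under a unique best arm).** *For all $\delta,\eta\in(0,1)$,*
$$
\mathbb E[\tau_\delta]\le T^\star_\beta(\mu)\log(1/\delta)+C\sqrt{\log(e/\delta)},
$$
*and, with probability at least $1-2\eta$,*
$$
\tau_\delta\le T^\star_\beta(\mu)\log(1/\delta)+C\sqrt{\log(1/\delta)\log(K/\eta)}+C/\eta .
$$

The first bound implies the expected bounds of [11, Theorem 6.5, Corollary 6.6, and Theorem 6.8] without their additional hypotheses. The second gives [11, Corollary 6.4], with $1/\eta$ in place of its term $\eta^{-a_\mu}(\log(e/\eta))^{b_\mu}$. Appendix D.2 has the proof.

**Corollary 6.3 (Stabilization and exploration in finite expected time).** *For every compact interval $U\subset(0,1)$ with $\beta$ in its interior, there is a $U$-stabilization time $t_U$ with $\mathbb E[t_U]<\infty$ such that $N_{t,i}\ge w_it/2$ for all $i$ and all $t\ge t_U$.*

Thus the hypothesis of [11, Theorem 6.5], that every count is at least a constant times $\sqrt{t/K}$ after an integrable time, always holds. So does that theorem's conclusion about $t_U$ (Appendix D.3).

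**Equal suboptimal means.** Proposition 6.9 of [11] shows that a tied competitor may need exponentially many pulls, in the count $n$ of a better arm, before its index overtakes that arm's index. This is consistent with our result, and the exponential factor in (6.1) accounts for such delays. When the best arm has empirical mean $q\le\nu$, we allow a delay of order $ne^{nd(q,\nu)}$. That value of $q$ has probability at most $e^{-nd(q,\mu_1)}$, and the products are summable.

## 7 Conclusion

The sharp stopping bound for Bernoulli $\beta$-EB-TCI follows from an upper bound on the challenger's count and a count of wrong-leader rounds. The argument covers every instance with a unique best arm and shows that the guard is unnecessary for the expected bound. We have not optimized the constants, and we do not claim that the square-root remainder is optimal.

---

## Appendix A. Classical Ingredients

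The proofs use three textbook inequalities.

- **Pinsker's inequality.** $d(p,x)\ge2(p-x)^2$.
- **Hoeffding's lemma.** If $Y\in[0,1]$, then $\mathbb E[e^{\lambda(Y-\mathbb EY)}]\le e^{\lambda^2/8}$ for all real $\lambda$.
- **Ville's inequality.** A nonnegative supermartingale started at $1$ ever exceeds $a>0$ with probability at most $1/a$.

**Quantile bounds.** This remark serves only to translate the terminology of [11]. There, a *summable upper-quantile bound* for $X\ge0$ is a function $u\ge0$ with $\mathbb P(X\le u(\eta))\ge1-\eta$ for all $\eta\in(0,1]$ and $\sum_{k\ge0}2^{-k}u(2^{-k})<\infty$. The smallest function with the first property is the upper quantile function $q$, which is nonincreasing and has integral $\mathbb E[X]$. Splitting $(0,1]$ into dyadic intervals gives
$$
\mathbb E[X]\le\sum_{k\ge0}2^{-k}q(2^{-k})\le2\,\mathbb E[X].
$$
So a summable bound exists exactly when $\mathbb E[X]<\infty$.

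## Appendix B. Pairwise Costs and Concentration

### B.1 Proof of Lemma 4.1

All three parts follow from one identity. Let $h(p):=p\log p+(1-p)\log(1-p)$. For $p,q\in[0,1]$, $n>0$, and $m\ge0$, let $r:=(np+mq)/(n+m)$ be the pooled mean. Since $d(p,x)-h(p)$ is affine in $p$,
$$
n\,d(p,x)+m\,d(q,x)=\big[nh(p)+mh(q)-(n+m)h(r)\big]+(n+m)\,d(r,x).\tag{B.1}
$$
The infimum over $x$ is therefore the bracket. It is attained at $x=r$, or approached as $x\to r$ if $r\in\{0,1\}$.

**(a)** The infimum defining $g_j$ may be restricted to $x\in[\mu_j,\mu_1]$, where both divergences are bounded. Thus $g_j$ is a minimum of linear functions of $(n,m)$ with uniformly bounded coefficients, and so it is Lipschitz.

**(b)** Let $x$ be the minimizer for $I_j(\omega')$. Using the same $x$ in the infimum for $I_j(\omega)$ gives
$$
I_j(\omega')-I_j(\omega)\ge(\omega'-\omega)\,d(\mu_j,x).
$$
Here $x-\mu_j=\beta(\mu_1-\mu_j)/(\beta+\omega')\ge\rho\Delta$, so Pinsker's inequality gives the claim.

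**(c)** The function $h$ is convex and vanishes at $0$ and $1$. Every chord from a point $p\in(0,1)$ therefore has slope between $h(p)/p$ and $-h(p)/(1-p)$. Hence
$$
|h(\widehat p)-h(p)|\le C|\widehat p-p|\qquad\text{for all }p\in[\mu_j,\mu_1]\text{ and all }\widehat p\in[0,1].
$$
Take $n=N_{t,1}$ and $m=N_{t,j}$, and replace the true means by the empirical means in the bracket of (B.1). Its three terms change by at most $C|S_{1,n}|$, $C|S_{j,m}|$, and $C|S_{1,n}+S_{j,m}|$, respectively. ∎

### B.2 Proof of Lemma 4.2

By Hoeffding's lemma with $\lambda=\pm8\varepsilon$, each of the $2(K+1)$ processes
$$
n\mapsto\exp\big(8\varepsilon(\pm S_{i,n}-\varepsilon n)\big)
$$
is a supermartingale started at $1$. Ville's inequality and a union bound give $\mathbb P(Z_\varepsilon>z)\le2(K+1)e^{-8z}$. At $z=\log(K/\eta)$ this is at most $\eta$, because $K\ge2$. Equivalently, $\mathbb P(Z_\varepsilon>\log K+x)\le e^{-x}$ for $x\ge0$. Integrating over $x$ bounds the mean. ∎

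## Appendix C. Evidence Bounds and Threshold Inversion

The pathwise bounds are vacuous when $D=\infty$, so we consider paths with $D<\infty$.

### C.1 Proof of Proposition 5.1

We show that a challenger is never far above its target count, and then use the fact that the counts sum to $t$.

**Step 1: the best arm.** Call a round *regular* if it comes after initialization, is not guarded, and has leader $1$. A guarded pull among the first $t$ rounds increments a positive count that is below $\sqrt{t/K}$. Each arm therefore receives at most $\sqrt{t/K}$ such pulls. So at most $K+\sqrt{Kt}+D=O(R_t)$ of the first $t$ rounds are irregular.

A regular round pulls arm $1$ exactly when its coin equals $1$. Hence
$$
N_{t,1}=\beta t+S_{0,t}+O(R_t)=\beta t+O(R_t).\tag{C.1}
$$

**Step 2: the challenger.** Define a feasible vector by $v_{t,j}:=(1-\beta)N_{t,j}/(t-N_{t,1})$ for $j\ne1$. By (C.1),
$$
t\,v_{t,j}-N_{t,j}=\frac{N_{t,j}}{t-N_{t,1}}\,(N_{t,1}-\beta t)=O(R_t).\tag{C.2}
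$$
Parts (a) and (c) of Lemma 4.1 now give
$$
V_t(1,j)=t\,I_j(v_{t,j})+O(R_t)\qquad\text{for all }j\ne1.\tag{C.3}
$$

Suppose that round $t+1$ is regular and has challenger $j$. By (3.1), some $k\ne1$ satisfies
$$
I_k(v_{t,k})\le1/T\le I_j(w_j).
$$
All penalties lie in $[0,\log t]$, so the choice of $j$ gives $V_t(1,j)\le V_t(1,k)+\log t$. Applying (C.3) to both sides yields
$$
t\big(I_j(v_{t,j})-I_j(w_j)\big)\le CR_t .
$$
It follows that $t(v_{t,j}-w_j)\le CR_t$: this is trivial if $v_{t,j}\le w_j$, and is Lemma 4.1(b) otherwise. With (C.2), we obtain
$$
N_{t,j}\le w_jt+CR_t\quad\text{whenever round }t+1\text{ is regular with challenger }j.\tag{C.4}
$$

**Step 3: all arms.** Fix any $t\ge K$ and $j\ne1$. If no regular round up to time $t$ pulls $j$, then $N_{t,j}=O(R_t)$ by Step 1. Otherwise, let $s+1\le t$ be the last such round. All later pulls of $j$ up to time $t$ are irregular, so (C.4) and $R_s\le R_t$ give
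$$
N_{t,j}\le N_{s,j}+1+CR_t\le w_jt+CR_t .
$$
Together with (C.1), this shows that each of the $K$ numbers $N_{t,i}-w_it$ is at most $CR_t$. These numbers sum to zero, so each is also at least $-(K-1)CR_t$. This proves the first claim.

Finally, parts (a) and (c) of Lemma 4.1 give $V_t(1,j)=tI_j(w_j)+O(R_t)\ge t/T-CR_t$. ∎

### C.2 Proof of Theorem 5.2

We bound every time before stopping at which the leader is correct. Suppose that $K\le t<\tau_\delta$ and $B_{t+1}=1$. Then
$$
\min_{j\ne1}V_t(1,j)\le c(t,\delta)\le L+CR_t .
$$
By Proposition 5.1 and $T\le C$, there is a constant $A=A(\mu,\rho)\ge1$ such that $t\le TL+AR_t$.

Let $0<\varepsilon\le1/(4A)$. Substituting (5.1) gives
$$
(1-2A\varepsilon)\,t\le TL+A\Big(D+\frac{1+Z_\varepsilon}{\varepsilon}\Big).
$$
Since $(1-x)^{-1}\le1+2x\le2$ for $x\in[0,1/2]$,
$$
t\le t^*:=(1+4A\varepsilon)TL+2A\Big(D+\frac{1+Z_\varepsilon}{\varepsilon}\Big).
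$$
Among the integers in $[K,\tau_\delta)$, at most $t^*$ therefore have a correct leader, and at most $D$ have a wrong one. Hence $\tau_\delta\le K+t^*+D$, and so
$$
\tau_\delta\le TL+C\Big(D+\varepsilon L+\frac{1+Z_\varepsilon}{\varepsilon}\Big).\tag{C.5}
$$

For the high-probability bound, take $\varepsilon=\frac1{4A}\sqrt{H/(L+H)}$, so that $\varepsilon L\le\sqrt{LH}$. By Lemma 4.2, $Z_\varepsilon\le H$ with probability at least $1-\eta$. On that event, since $H\ge\log2$,
$$
\frac{1+Z_\varepsilon}{\varepsilon}\le\frac{3H}{\varepsilon}=12A\sqrt{H(L+H)}\le12A\big(\sqrt{LH}+H\big).
$$

For the expected bound, take $\varepsilon=1/(4A\sqrt{1+L})$ in (C.5) and use $\mathbb E[Z_\varepsilon]\le1+\log K$. ∎

## Appendix D. Whole-Run Guarantees

### D.1 Proof of Proposition 6.1

We prove (6.2), charge wrong-leader rounds to pulls of arms with count at most $M$, and then bound $\mathbb E[M]$.

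**Step 1: one of the two candidates has a small count.** Let $b:=B_{t+1}\ne1$ and $j:=J_{t+1}$.

If $\widehat\mu_{t,b}\ge\nu$, then $\nu$ lies between $\widehat\mu_{t,b}$ and $\mu_b$. The term $(i,n)=(b,N_{t,b})$ of (6.1) shows that $N_{t,b}\le M$.

Otherwise $\widehat\mu_{t,1}\le\widehat\mu_{t,b}<\nu<\mu_1$. Let $x\downarrow\widehat\mu_{t,b}$ in the infimum defining $V_t(b,1)$. Since $d(p,\cdot)$ is increasing to the right of $p$, this gives $V_t(b,1)\le N_{t,1}\,d(\widehat\mu_{t,1},\nu)$. Arm $1$ is an eligible challenger, so
$$
\begin{aligned}
\log N_{t,j}&\le V_t(b,j)+\log N_{t,j}\le V_t(b,1)+\log N_{t,1}\\
&\le N_{t,1}\,d(\widehat\mu_{t,1},\nu)+\log N_{t,1}\le\log M .
\end{aligned}
$$
The last inequality uses the term $(i,n)=(1,N_{t,1})$ of (6.1). This proves (6.2).

**Step 2: counting.** For $t\ge K$, let $E_t$ be the event that round $t+1$ pulls an arm $i$ with $N_{t,i}\le M$. Each arm is pulled at most once at each value of its count, so $\sum_{t\ge K}\mathbf 1_{E_t}\le KM$.

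Let $\mathcal F_t$ be generated by the *entire* reward sequences of the $K$ arms, the tie-breaking randomness, and the coins $Y_{0,1},\dots,Y_{0,t}$. Then $M$, the counts $N_{t,i}$, and the arms $B_{t+1}$ and $J_{t+1}$ are $\mathcal F_t$-measurable. The coin $Y_{0,t+1}$ is independent of $\mathcal F_t$.

Suppose that $B_{t+1}\ne1$. If round $t+1$ is guarded, it pulls a least-sampled arm, and $E_t$ occurs by (6.2). If it is not guarded, it pulls each of the two arms in (6.2) with conditional probability at least $\rho$. Thus
$$
\mathbb P(E_t\mid\mathcal F_t)\ge\rho\,\mathbf 1\{B_{t+1}\ne1\}.
$$
Taking expectations and summing over $t$ gives $\rho\,\mathbb E[D]\le K\,\mathbb E[M]$.

**Step 3: the mean of $M$.** For each of the $n+1$ possible values $q$ of $\overline Y_{i,n}$,
$$
\mathbb P(\overline Y_{i,n}=q)=\binom n{nq}q^{nq}(1-q)^{n-nq}\,e^{-n\,d(q,\mu_i)}\le e^{-n\,d(q,\mu_i)},
$$
because the prefactor is a binomial probability. If $\nu$ lies between $q$ and $\mu_i$, then
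$$
d(q,\mu_i)-d(q,\nu)=d(\nu,\mu_i)+(q-\nu)\log\frac{\nu(1-\mu_i)}{\mu_i(1-\nu)}\ge d(\nu,\mu_i)\ge\frac{\Delta^2}2 .
$$
The first inequality holds because the logarithm has the sign of $\nu-\mu_i$ and $(q-\nu)(\nu-\mu_i)\ge0$. The second is Pinsker's inequality with $|\nu-\mu_i|\ge\Delta/2$.

Summing over $q$, $n$, and $i$ gives
$$
\mathbb E[M]\le K\sum_{n\ge1}n(n+1)e^{-n\Delta^2/2}\le\frac{2K}{(1-e^{-\Delta^2/2})^3}\le\frac{128K}{\Delta^6},
$$
where we used $\sum_{n\ge1}n(n+1)y^n=2y/(1-y)^3$ for $y\in(0,1)$ and $1-e^{-x}\ge x/2$ for $x\in[0,1]$. ∎

### D.2 Proof of Theorem 6.2

Proposition 6.1 gives $\mathbb E[D]\le C$. By Markov's inequality, $D\le C/\eta$ with probability at least $1-\eta$. Substitute these two bounds into the corresponding parts of Theorem 5.2, and use $\log(K/\eta)\le K/\eta$. ∎

### D.3 Proof of Corollary 6.3

We use Proposition 5.1 to push every count above $M$. Choose $0<\gamma\le\frac12\min_iw_i$ with $[\beta-\gamma,\beta+\gamma]\subset U$. Let $C_0$ be the constant of Proposition 5.1, and put $\varepsilon:=\gamma/(4C_0)$. By (5.1), for all $i$ and all $t\ge K$,
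$$
|N_{t,i}-w_it|\le\frac{\gamma t}2+X,\qquad X:=C_0\Big(D+\frac{1+Z_\varepsilon}\varepsilon\Big).
$$
Set $t_U:=K+\lceil(2X+M)/\gamma\rceil$. This time has finite mean by Lemma 4.2 and Proposition 6.1.

For $t\ge t_U$ we have $|N_{t,i}-w_it|\le\gamma t$. Hence $N_{t,1}/t\in U$, and $N_{t,i}\ge w_it/2\ge\gamma t>M$ for every $i$. By (6.2), $B_{t+1}=1$. ∎
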